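# CHECKING LOCAL OPTIMALITY IN QUADRATIC PROGRAMS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

Deciding whether the origin fails to be a local minimum of $x^{\mathrm T}Dx$ on an orthant of $\mathbb R^n$ is NP-complete. We study random instances of this problem, in the real number model of computation, and prove the following.

(a) Fix $\gamma>0$. Let $D$ be **any** symmetric matrix of norm at most 1, and let the orthant be uniformly random. Except with probability $\gamma$, a randomized algorithm running in time $2^{O(\sqrt n)}$ finds a feasible point of negative value whenever some feasible unit vector has value below $-2^{-\sqrt n}$. Under the exponential time hypothesis, the worst case of this problem cannot be solved in time $2^{o(n)}$.

(b) Let $D$ have unit diagonal, and let the off-diagonal parts of its columns be independent and uniform on the unit sphere. Then the probability that the origin is a local minimum tends to $1/2$. Murty and Kabadi asked for this probability and expected it to be small. Their model lies at the center of a Gaussian transition, which is the same for i.i.d. symmetrically distributed entries with finite fourth moment. In these models a descent method decides the question in expected polynomial time, with error probability tending to zero.

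*Key words:* Nonconvex quadratic programming, local minimum, copositive matrices, average case complexity, subexponential algorithm, random matrices.

## 1. Introduction

Let $D$ be a real symmetric matrix of order $n\ge2$, let $s\in\{+1,-1\}^n$, and consider the quadratic program

$$
\begin{aligned}&\text{minimize}\quad x^{\mathrm T}Dx\\&\text{subject to}\quad x\in O_s=\{x:\ s_ix_i\ge0,\ i=1,\dots,n\}.\end{aligned}\tag{1}
$$

The origin is a KKT point at which all multipliers vanish. A point $x\in O_s$ with $x^{\mathrm T}Dx<0$ will be called a *descent direction*. Let $\mu(s)$ be the minimum of $x^{\mathrm T}Dx$ over the unit vectors in $O_s$.

**Problem 1.** Does (1) have a descent direction?

**Problem 2.** Given $\varepsilon>0$, find a descent direction if $\mu(s)<-\varepsilon\|D\|$.

We use two abbreviations.

QP – Quadratic Program
ETH – Exponential Time Hypothesis

A descent direction exists exactly when the origin is not a local minimum, or equivalently when (1) is unbounded. On the nonnegative orthant this means that $D$ is not copositive. It also means that $0$ is not a local minimum of the quartic $\sum_{i,j}d_{ij}u_i^2u_j^2$. Murty and Kabadi [15] proved that Problem 1 is NP-complete. Ahmadi and Zhang [2] later proved that finding a local minimum of a QP is NP-hard.

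The tolerance in Problem 2 does not help in the worst case. Let $A$ be the adjacency matrix of a graph, $e$ the vector of ones, and $2\le k\le n$. The matrix $(k-1)(I+A)-ee^{\mathrm T}$ has norm at most $n^2$. It is copositive if the graph has no stable set of size $k$ [13], and otherwise $\mu(e)\le-1$. Under ETH [9], Problem 2 with $\varepsilon=1/(2n^2)$ therefore cannot be solved on all instances in time $2^{o(n)}$.

Murty and Kabadi ended their paper by asking what happens for random data. Their two examples are *sign invariant*: the law of $D$ does not change when a row and the corresponding column are multiplied by $-1$. For such a law, the problem on the nonnegative orthant is equivalent to the problem on an independent random orthant. So we let $D$ be arbitrary and take $s$ uniformly at random. Pivoting methods for linear programming and linear complementarity are known to be fast on average in models of this kind [1, 18]. However, finding a KKT point does not settle Problem 1 when $D$ is indefinite.

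Our main result, Theorem 3, is that for every $D$, Problem 2 can be solved with failure probability at most $\gamma$ in time

$$
\exp\big(O(\min\{\sqrt n,\,1/\varepsilon\}/\gamma)\big)\,(n/\varepsilon)^{O(1)}.
$$

The probability is over $s$ and the random choices of the algorithm. Nothing is assumed about the spectrum or the structure of $D$. Theorem 2 shows that expected polynomial time suffices, for inverse polynomial tolerance, when a random principal submatrix of $D$ seldom has exactly one negative eigenvalue. Theorem 4 verifies this condition in the models of Murty and Kabadi, and finds the limit of the probability that they asked for.

The closest published work concerns particular ensembles. For Gaussian matrices, Montanari and Richard [12] found the limit of $\mu$ and attained it to any fixed accuracy by message passing. This locates the transition of Theorem 4 for Gaussian entries, but does not give the probability at the transition. Bandeira, Kunisky and Wein [3] gave evidence that certifying this limit is hard. Chen and Pittel [6] studied the sparsity of optimal solutions of random QPs on a simplex. Nenadov and Verlinde [16] bounded the probability that a random principal submatrix is positive semidefinite.

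We write $|x|$ for the Euclidean norm and $\|D\|$ for the spectral norm. For $S\subseteq\{1,\dots,n\}$, $D_S$ is the principal submatrix and $\operatorname{ind}D_S$ is its number of negative eigenvalues. Its $j$th smallest eigenvalue is $\lambda_j(D_S)$, taken to be $+\infty$ if $|S|<j$. Running times count real arithmetic operations, random bits, normal samples and symmetric eigenvector computations. We do not analyze rounding errors.

## 2. A random orthant can be compared with a random coordinate subspace

Fix a symmetric matrix $H$ and put $X=\{x:x^{\mathrm T}Hx<0\}$. A *word* $\omega\in\{+,-,*,0\}^n$ defines the cone $K(\omega)$ in which $x_i$ is nonnegative,nonpositive, free or zero according to the letter $\omega_i$. Put $X(\omega)=X\cap K(\omega)$ and

$$
\Omega_k=\{+,-\}^k\times\{*,0\}^{n-k}.
$$

Thus $\Omega_0$ lists the coordinate subspaces $\mathbb R^S$, and $\Omega_n$ lists the orthants. Each $\Omega_k$ has $2^n$ words.

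Let $V$ be a maximal subspace of $\mathbb R^S$ on which $H$ is negative definite. The form is nonnegative on the $H$-orthogonal complement of $V$ in $\mathbb R^S$. Shrinking the component in that complement is a deformation retraction of $X\cap\mathbb R^S$ onto $V\setminus\{0\}$. So $X\cap\mathbb R^S$ has the homotopy type of a sphere of dimension $\operatorname{ind}H_S-1$. It has no components, two components or one component according as the index is $0$, $1$ or larger.

We pass between orthants and subspaces one letter at a time. This way of counting goes back to Warren [19]; see [4] for higher Betti numbers. Let $b_j$ denote the rank of the $j$th homology group. For subcomplexes $A'\subseteq A$ and $B'\subseteq B$ of a simplicial complex, the relative Mayer–Vietoris sequence [8, Section 2.2] gives

$$
b_j(A,A')+b_j(B,B')\le b_j(A\cup B,\,A'\cup B')+b_j(A\cap B,\,A'\cap B').\tag{2}
$$

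We apply this when $A$ and $B$ are sets $X(\omega)$ whose words differ by $+$ and $-$ in one place. Their union and intersection then have $*$ and $0$ in that place. All these sets are subcomplexes of one locally finite triangulation of the open set $X$. They are semialgebraic, so the ranks are finite.

**Theorem 1.** *Let $s$ and $S$ be uniformly random, and put*

$$
q=\Pr(X\cap O_s\ne\emptyset),\qquad p=\Pr(\operatorname{ind}H_S\ge1),\qquad p_1=\Pr(\operatorname{ind}H_S=1).
$$

*Then $p\le q\le p+p_1$.*

**Proof.** Apply (2) with $j=0$ and $A'=B'=\emptyset$ in each of the $n$ places. It shows that the average of $b_0$ over $\Omega_n$ is at most its average over $\Omega_0$, which is $p+p_1$. This gives the upper bound.

For the lower bound, the number of nonempty sets among $A,B$ is at least the number among $A\cup B,A\cap B$. Apply this in each place. □

The last argument is that of the reverse Sauer inequality [5]. The next lemma measures how often a coordinate hyperplane cuts a component more than once. If $\omega_k=*$ and $C$ is a component of $X(\omega)$, let $e(C)$ be the number of components of $C\cap\{x_k=0\}$.

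**Lemma 1.** *Fix $k$, and sum over all $\omega\in\Omega_{k-1}$ with $\omega_k=*$ and all components $C$ of $X(\omega)$. Then*

$$
\sum_{\omega}\sum_C(e(C)-1)_+\le 2\,\#\{S\not\ni k:\ \operatorname{ind}H_S=1,\ \operatorname{ind}H_{S\cup\{k\}}=2\}.
$$

**Proof.** Write $Y=X(\omega)$ and $Y'=Y\cap\{x_k=0\}$. The inner sum is the rank of the kernel of $H_0(Y')\to H_0(Y)$, so it is at most $b_1(Y,Y')$. By (2), applied in the first $k-1$ places, the double sum is at most

$$
\sum_{S\not\ni k}b_1\big(X\cap\mathbb R^{S\cup\{k\}},\ X\cap\mathbb R^S\big).
$$

By interlacing, the two indices differ by at most one. If they are equal, both sets retract onto the same $V\setminus\{0\}$, and the term vanishes. Otherwise the sets have the homotopy types of spheres of dimensions $j-1$ and $j-2$, where $j=\operatorname{ind}H_{S\cup\{k\}}$. The exact sequence of the pair bounds the term by $2$ when $j=2$, and by $0$ for all other $j$. □

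## 3. When does a descent method give the right answer?

We use a standard combination of coordinate steps and negative curvature steps. Its data are a symmetric matrix $B$ of order $m$ with $\|B\|\le2$, a vector $c$, a word $\omega$ of length $m$, a starting point in $K(\omega)$, and a step length $0<\rho\le1$. The objective is

$$
f(z)=\tfrac12z^{\mathrm T}Bz+c^{\mathrm T}z.
$$

At the current point $z$, put $g=Bz+c$. Let $S$ consist of the free coordinates and those signed coordinates with $|z_i|\ge\rho$.

1. If some $d=\pm e_i$ satisfies $z+\rho d\in K(\omega)$ and $g^{\mathrm T}d\le-2\rho$, move to $z+\rho d$.
2. Otherwise, if $\lambda_1(B_S)\le-\rho$, move to $z+\rho d$, where $d\in\mathbb R^S$ is a corresponding unit eigenvector with $g^{\mathrm T}d\le0$.
3. Otherwise the procedure *stalls at $S$*.

Ties are broken by a fixed rule. Both moves are feasible. Each lowers $f$ by at least $\rho^3/2$, and $f$ does not exceed $f(z)$ anywhere on the segment traversed.

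To count stalls we use complementary cones [14]. Put $a_i=-Be_i$ for $i\in S$ and $a_i=e_i$ for $i\notin S$. Let $\operatorname{Pos}(s,S)$ be the cone generated by $s_1a_1,\dots,s_ma_m$, and define

$$
N(S)=\#\{s\in\{+1,-1\}^m:\ \operatorname{dist}(c,\operatorname{Pos}(s,S))\le4\rho\sqrt m\}.
$$

**Lemma 2.** *If the procedure stalls at $S$, then $\lambda_1(B_S)>-\rho$, and some $s$ counted by $N(S)$ agrees with $\omega$ at every signed coordinate.*

**Proof.** The first claim holds because move 2 is unavailable. Because move 1 is unavailable, $|g_i|<2\rho$ for $i\in S$, and $\omega_ig_i>-2\rho$ for signed $i\notin S$.

Extend the signs of $\omega$ to a vector $s$ by using the sign of $z_i$ at free coordinates and the sign of $g_i$ at zero coordinates. Let $\hat z$ be $z$ with its entries outside $S$ set to zero. Put $y_i=g_i$ if $i\notin S$ and $s_ig_i\ge0$, and $y_i=0$ otherwise. Then $y-B\hat z\in\operatorname{Pos}(s,S)$, while $|z-\hat z|\le\rho\sqrt m$ and $|g-y|\le2\rho\sqrt m$. Since $c=g-Bz$, the claim follows. □

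**Lemma 3.** *Let $B$ and $S$ be fixed, with no restriction on $\|B\|$. Let $c$ be normal with covariance $\sigma^2I$ and any mean. If $\delta=16\rho m^{3/2}/\sigma\le1$, then $\mathbb E(N(S)-1)_+\le\delta$.*

**Proof.** Put $r=4\rho\sqrt m$, and let $s$ be counted by $N(S)$. By Carathéodory's theorem, the point of $\operatorname{Pos}(s,S)$ nearest to $c$ is $\sum_{i\in I}\tau_is_ia_i$, where all $\tau_i>0$ and the $a_i$, $i\in I$, are linearly independent. This point is the orthogonal projection of $c$ onto their span. So $c$ and $I$ determine $s_i$ for $i\in I$, and $c$ is within $r$ of the span.

If $|I|=m-j$, the last event has probability at most $(r/\sigma)^j$, and $I$ accounts for at most $2^j$ sign vectors. The case $j=0$ accounts for at most one. Hence

$$
\mathbb E(N(S)-1)_+\le(1+2r/\sigma)^m-1\le e^{\delta/2}-1\le\delta.\qquad\square
$$

**Theorem 2.** *Let $\|D\|\le1$ and $0<\varepsilon,\gamma\le1$, and let $s$ and $S$ be uniformly random. There is an algorithm, with expected running time polynomial in $n/(\varepsilon\gamma)$, that either returns a descent direction or answers "no". It answers Problem 1 incorrectly with probability at most*

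$$
\Pr(\operatorname{ind}D_S=1)+\Pr(-\varepsilon<\lambda_1(D_S)<0)+\gamma.
$$

**Proof.** Run the procedure on $O_s$ from $z=0$, with $B=D+(\varepsilon/2)I$, a standard normal $c$, and $\rho=\min\{\varepsilon/2,\ \gamma/(16n^{3/2})\}$. Return $z$ as soon as $z^{\mathrm T}Dz<0$. Answer "no" at a stall.

While $z^{\mathrm T}Dz\ge0$ we have $f(z)\ge\varepsilon|z|^2/4-|c||z|\ge-|c|^2/\varepsilon$. So there are at most $1+2|c|^2/(\varepsilon\rho^3)$ moves.

At a stall, $\lambda_1(D_S)>-\varepsilon$ and $s$ is counted by $N(S)$. By Lemma 3, the probability of a stall is at most

$$
\Pr(\lambda_1(D_S)>-\varepsilon)+\gamma=1-p+\Pr(-\varepsilon<\lambda_1(D_S)<0)+\gamma,
$$

in the notation of Theorem 1 with $H=D$. The algorithm stalls on every orthant without a descent direction, and these have probability $1-q$. Subtract this and use $q-p\le p_1$. □

## 4. Can we treat most orthants for every matrix?

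The probability $p_1$ need not be small, and then descent may stall although a descent direction exists elsewhere in the orthant. We now give an algorithm that handles this case. It starts from an eigenvector in a random coordinate subspace and imposes the sign constraints one at a time. Incremental algorithms are familiar in linear programming [17], where a different argument gives subexponential bounds [11].

We will show that, in every component of $X(\omega)$, we can track the probability that the algorithm holds a point there. The logarithms of these probabilities suffer a loss only at certain exceptional components. Lemma 4 describes one step, Lemma 5 counts the exceptions, and Lemma 6 adds up the losses.

*Preparation*

Let $\|D\|\le1$ and $0<\varepsilon,\gamma\le1/2$. Put

$$
\sigma=\frac{\varepsilon\gamma}{16n},\qquad \eta=\frac{\varepsilon\gamma}{100n},\qquad R=\frac{6n}{\eta},\qquad \rho=\frac{\eta}{10R^2\sqrt n}.
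$$

Draw $t$ uniformly from $[\varepsilon/4,3\varepsilon/4]$. Independently draw a symmetric matrix $G$ with zero diagonal and independent standard normal entries above the diagonal. From now on,

$$
H=D+tI+\sigma G.
$$

Let $\mathcal G$ be the event $\sigma\|G\|\le\varepsilon/4$. Since $\mathbb E\|G\|\le n$, it fails with probability at most $\gamma/4$, and in that case we give up. On $\mathcal G$,

$$
D\preceq H\preceq D+\varepsilon I,\qquad\|H\|\le3/2.\tag{3}
$$

So every point of $X\cap O_s$ is a descent direction, and this set is nonempty if $\mu(s)<-\varepsilon$.

Put $\eta_k=(2-k/n)\eta$. A point $x\ne0$ is *$k$-deep* if $x^{\mathrm T}Hx\le-\eta_k|x|^2$.

*Pushing a point to a hyperplane*

Let $\omega\in\Omega_{k-1}$ have $\omega_k=*$, and let $x\in K(\omega)$ be $(k-1)$-deep with $x_k\ne0$. Scale $x$ by a positive number so that $x_k=\xi\in\{+1,-1\}$. Write $x=(\xi,z)$, where $z$ contains the other coordinates. With $A=H+\eta_{k-1}I$, define

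$$
\varphi(z)=(\xi,z)^{\mathrm T}A(\xi,z)=z^{\mathrm T}Bz+2c^{\mathrm T}z+A_{kk}.
$$

Here $B$ is $A$ without row and column $k$, and $c$ is $\xi$ times the off-diagonal part of column $k$. On $\mathcal G$ we have $\|A\|\le2$.

To *push* $x$, run the procedure of Section 3 on $z$, keeping $\xi$ fixed. If $|z|\ge R$ at some point, the push succeeds and returns $(0,z)$. If the procedure stalls first, the push fails.

**Lemma 4.** *On $\mathcal G$, a push makes at most $1+12R^2/\rho^3$ moves, and the following hold.*

(i) *A successful push returns a $k$-deep point in the same component of $X(\omega)$ as $x$.*

(ii) *If a push stalls at $S$, then $\lambda_1(H_S)>-3\eta$ and $\lambda_1(H_{S\cup\{k\}})<0$.*

(iii) *Two failed pushes with the same $\omega$, $\xi$ and $S$ start in the same component of $X(\omega)$.*

**Proof.** While $|z|<R$ we have $|f(z)|\le3R^2$, which bounds the number of moves. Also $\varphi\le0$ along the whole path, so the path stays in $X(\omega)$.

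If $|z|\ge R$, then each point $x_\tau=(\tau\xi,z)$ with $0\le\tau\le1$ satisfies

$$
x_\tau^{\mathrm T}Ax_\tau\le\varphi(z)+4|z|+2\le6|z|\le(\eta/n)|x_\tau|^2.
$$

All these points are $k$-deep, which proves (i).

Suppose the push stalls at $z$, and define $\hat z$ as in Lemma 2. On the ball of radius $R$, the function $\varphi$ has Lipschitz constant at most $8R$. Hence $\varphi\le8R\rho\sqrt n$ on the segment from $z$ to $\hat z$.

Let $\hat z'$ come from a second stall with the same $\omega,\xi,S$. Both $\hat z$ and $\hat z'$ are supported on $S$, and $\lambda_1(B_S)>-\rho$. So on the segment between them,

$$
\varphi\le8R\rho\sqrt n+\rho|\hat z-\hat z'|^2/4\le9\rho R^2\sqrt n<\eta.
$$

A point whose $k$th coordinate is $\xi$ has norm at least 1, so it lies in $X$ whenever $\varphi<\eta$. All the segments just considered therefore lie in $X(\omega)$. This proves (iii).

Finally, $(\xi,\hat z)\in X$ gives $\lambda_1(H_{S\cup\{k\}})<0$, and $\lambda_1(H_S)>-\rho-\eta_{k-1}\ge-3\eta$. □

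*One trial*

**Step 0.** Draw $u\in\{*,0\}^n$ uniformly, and let $S=\{i:u_i=*\}$. If $\lambda_1(H_S)>-2\eta$, give up. Otherwise let $x\in\mathbb R^S$ be a corresponding unit eigenvector, multiplied by a random sign.

**Step $k$, for $k=1,\dots,n$.** If $s_kx_k\ge0$, keep $x$. Otherwise $u_k=*$, and we push $x$ using the word $(s_1,\dots,s_{k-1},*,u_{k+1},\dots,u_n)$. Give up if the push fails.

A trial that survives Step $k$ holds a $k$-deep point of $K(s_1,\dots,s_k,u_{k+1},\dots,u_n)$. A trial that survives Step $n$ has found a descent direction.

*Counting the exceptional components*

Let $\omega\in\Omega_{k-1}$ have $\omega_k=*$. A component of $X(\omega)$ is *obstructed* if a push fails from one of its $(k-1)$-deep points. Let $2^nF$ be the number of obstructed components, summed over all such $k$ and $\omega$. For $j=1,2$, put

$$
J_j=2^{-n}\,\#\{(S,k):\ k\notin S,\ \operatorname{ind}H_S=j-1,\ \operatorname{ind}H_{S\cup\{k\}}=j\}.
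$$

Finally, put $\Gamma=\min\{\sqrt n,\ 108/\varepsilon\}$.

**Lemma 5.** *With expectations over $t$ and $G$,*

$$
\mathbb E[\mathbf 1_{\mathcal G}(J_1+J_2)]\le\Gamma,\qquad \mathbb E[\mathbf 1_{\mathcal G}F]\le2\,\mathbb E[\mathbf 1_{\mathcal G}J_1]+2.
$$

**Proof.** The family $\{U:\operatorname{ind}H_U\ge j\}$ is closed under taking supersets, and $2^nJ_j$ counts the edges of the cube that enter it. This number is the sum of $2|U|-n$ over the family. Therefore

$$
J_j\le2^{-n}\sum_U(2|U|-n)_+\le\sqrt n/2.
$$

For the other bound, condition on $G\in\mathcal G$. Varying $t$ shifts all eigenvalues equally and leaves the eigenvectors fixed. A given eigenvalue thus lies in a given interval of length $a$ with probability at most $2a/\varepsilon$.

Fix $U$ with $|U|\ge j$, and put $\lambda=\lambda_j(H_U)$. Let $V$ be spanned by $j$ lowest eigenvectors of $H_U$. Let $\alpha_k$ be the $k$th diagonal entry of the orthogonal projector onto $V$, so that $\sum_{k\in U}\alpha_k=j$. For a unit vector $v\in V$ we have

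$$
|v_k|\le\sqrt{\alpha_k},\qquad |((H_U-\lambda I)v)_k|\le3\sqrt{\alpha_k}.
$$

Hence $v'=v-v_ke_k$ satisfies $v'^{\mathrm T}(H_U-\lambda I)v'\le9\alpha_k$ and $|v'|^2\ge1-\alpha_k$. If $\alpha_k\le1/2$, the min-max principle gives $\lambda_j(H_{U\setminus\{k\}})\le\lambda+18\alpha_k$. So $(U\setminus\{k\},k)$ is counted in $J_j$ with probability at most $36\alpha_k/\varepsilon$. This bound is trivial when $\alpha_k>1/2$. Summing gives $\mathbb E[\mathbf 1_{\mathcal G}J_j]\le36j/\varepsilon$, and the first claim follows.

For the second claim, fix $k$, $\xi$ and $S\not\ni k$. Let $N_{k,\xi}(S)$ be the count $N(S)$ for the corresponding $B$ and $c$. The set $S$ determines the letters of $\omega$ after place $k$. By Lemma 2, a stall at $S$ is therefore possible for at most $N_{k,\xi}(S)$ words. By Lemma 4(ii) and (iii),

$$
2^nF\le\sum_{k,\xi,S}\Big(\mathbf 1\{\lambda_1(H_S)>-3\eta,\ \lambda_1(H_{S\cup\{k\}})<0\}+(N_{k,\xi}(S)-1)_+\Big).
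$$

There are $n2^n$ triples. The indicators with $\lambda_1(H_S)\ge0$ sum to $2\cdot2^nJ_1$. The event $-3\eta<\lambda_1(H_S)<0$ has probability at most $6\eta/\varepsilon\le1/n$.

Given $t$ and the entries of $G$ outside row and column $k$, the matrix $B$ is fixed and $c$ is normal with covariance $\sigma^2I$. Since $\rho\le\sigma/(16n^{5/2})$, Lemma 3 gives $\mathbb E(N_{k,\xi}(S)-1)_+\le1/n$. Adding these estimates proves the claim. □

*The probability of reaching a component*

Fix $t$ and $G\in\mathcal G$. Let $\omega\in\Omega_k$, and let $C$ be a component of $X(\omega)$. Define $\pi(C)$ to be the probability that a trial holds a point of $C$ after Step $k$, given that

$$
(s_1,\dots,s_k,u_{k+1},\dots,u_n)=\omega.
$$

This probability is over $u_1,\dots,u_k$ and the initial sign. Components belonging to different words or different $k$ are treated as distinct. Put

$$
M=1+200\,\Gamma/\gamma,\qquad \nu=e^{-M},\qquad \psi(w)=\log\frac{1+\nu}{w+\nu}.
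$$

On $[0,1]$ the function $\psi$ is nonnegative, decreasing and convex. It satisfies $\psi(w/a)\le\psi(w)+\log a$ for $a\ge1$. Define

$$
\Psi_k=2^{-n}\sum_{\omega\in\Omega_k}\ \sum_{C}\psi(\pi(C)),
$$

where $C$ runs over the components of $X(\omega)$.

**Lemma 6.** $\Psi_n\le\Psi_0+12J_2+4F$.

**Proof.** Fix $k$ and $\omega\in\Omega_{k-1}$ with $\omega_k=*$. Let $\omega^+,\omega^-,\omega^0$ be obtained by changing the $k$th letter. As $\omega$ varies, the pairs $\{\omega,\omega^0\}$ partition $\Omega_{k-1}$, and the pairs $\{\omega^+,\omega^-\}$ partition $\Omega_k$.

For a component $C$ of $X(\omega)$, form a graph. Its vertices, called *pieces*, are the components of $X(\omega^+)$ and $X(\omega^-)$ inside $C$. Its edges are the $e(C)$ components of $X(\omega^0)$ inside $C$. Each edge joins the two pieces that contain it. The graph is connected because $C$ is, so the number $\ell$ of pieces is at most $e(C)+1$. Put

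$$
\operatorname{loss}(C)=\sum_{\text{pieces }P}\psi(\pi(P))-\psi(\pi(C))-\sum_{\text{edges }E}\psi(\pi(E)).
$$

Then $2^n(\Psi_k-\Psi_{k-1})$ is the sum of these losses over $\omega$ and $C$.

The letter $u_k$ is $*$ or $0$ with equal probability. The point held before Step $k$ does not depend on $s_k$, and it is kept if it satisfies the new constraint. Consequently $\pi(P)\ge\pi(E)/2$ for every edge $E$ at $P$. Since the pieces cover $C$, there is also a piece $P_0$ with $\pi(P_0)\ge\pi(C)/(2\ell)$.

Root a spanning tree at $P_0$. Compare $P_0$ with $C$, and compare every other piece with the edge leading to its parent. No edge is used twice, and $\psi\ge0$, so

$$
\operatorname{loss}(C)\le\ell\log2+\log\ell\le2\ell.
$$

This is at most $6(e(C)-1)$ if $e(C)\ge2$, and at most $4$ if $e(C)\le1$.

Now suppose that $e(C)\le1$ and $C$ is not obstructed. If $e(C)=0$, then $C$ has no $(k-1)$-deep point, since pushing one would produce an edge. In that case $\pi(C)=0$ and $\ell=1$, so the loss is at most zero.

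If $e(C)=1$, there are two pieces and one edge $E$. Every push from $C$ ends in $E$, which lies in both pieces. Both therefore satisfy

$$
\pi(P)\ge\tfrac12\big(\pi(C)+\pi(E)\big).
$$

By convexity the loss is again at most zero.

In all cases,

$$
\operatorname{loss}(C)\le6(e(C)-1)_++4\cdot\mathbf 1\{C\text{ is obstructed}\}.
$$

Sum over $k$, $\omega$ and $C$, and apply Lemma 1. □

**Theorem 3.** *Let $0<\varepsilon,\gamma\le1/2$. There is a randomized algorithm with running time*

$$
\exp\big(O(\min\{\sqrt n,\,1/\varepsilon\}/\gamma)\big)\,(n/\varepsilon)^{O(1)}
$$

*that either returns a descent direction for (1) or gives up, and that has the following property. For every symmetric $D$ and uniformly random $s$,*

$$
\Pr\big(\mu(s)<-\varepsilon\|D\|\ \text{ and the algorithm gives up}\big)\le\gamma.
$$

*The implied constants are absolute.*

**Proof.** We may assume $\|D\|=1$. Draw $t$ and $G$ once, and make $\lceil\nu^{-1}\log(4/\gamma)\rceil$ independent trials. Each takes time polynomial in $n/(\varepsilon\gamma)$, which gives the stated bound.

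Each $X\cap\mathbb R^S$ has at most two components. If $\lambda_1(H_S)\le-2\eta$, each of them has $\pi\ge1/2$, and so $\psi\le\log2$. The event $-2\eta<\lambda_1(H_S)<0$ has probability at most $4\eta/\varepsilon$, and $\psi\le M+1$ always. Hence

$$
\mathbb E[\mathbf 1_{\mathcal G}\Psi_0]\le2+8(M+1)\eta/\varepsilon\le2+\gamma(M+1)/25.
$$

Lemmas 5 and 6, together with $\Gamma\ge1$, now give

$$
\mathbb E[\mathbf 1_{\mathcal G}\Psi_n]\le12\Gamma+10+\gamma(M+1)/25\le22\Gamma+\gamma(M+1)/25.
$$

Since $\psi(\nu)\ge M-1$, the probability that $\mathcal G$ holds and some component of $X\cap O_s$ has $\pi<\nu$ is at most

$$
\frac{22\Gamma+\gamma(M+1)/25}{M-1}\le\frac\gamma4.
$$

Outside this event, suppose that $\mathcal G$ holds and $\mu(s)<-\varepsilon$. By (3), $X\cap O_s$ is nonempty. Each trial succeeds with probability at least $\nu$, so all trials fail with probability at most $\gamma/4$. Adding the probability that $\mathcal G$ fails completes the proof. □

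Taking $\varepsilon=2^{-\sqrt n}$ gives statement (a) of the abstract. Taking also $\gamma=1/\log n$, for large $n$, makes the failure probability tend to zero with running time $2^{O(\sqrt n\log n)}$.

## 5. How likely is the origin to be a local minimum?

We return to the nonnegative orthant and to the research problem in [15, Section 5]. Let $U$ be a random matrix with zero diagonal, drawn from one of two models.

**Model I.** The off-diagonal entries of $\sqrt n\,U$ are i.i.d. Their law is fixed and symmetric about zero, with variance 1 and finite fourth moment.

**Model II.** The off-diagonal parts of the columns of $U$ are independent and uniform on the unit sphere of $\mathbb R^{n-1}$.

Only the symmetric part of a matrix enters (1). So we put

$$
W=\tfrac12(U+U^{\mathrm T}),\qquad D=I+\beta W,\qquad\beta>0.
$$

Both models are sign invariant. The first example in [15], with entries uniform on $[-1,1]$, is Model I with $\beta=\sqrt{n/3}$. The second is Model II with $\beta=1$. Let $q_n(\beta)$ be the probability that the origin is not a local minimum. Murty and Kabadi suspected that $1-q_n$ is small.

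We need two facts about Wigner matrices of order $k$ whose off-diagonal entries have variance $1/2$.

(W1) Suppose the diagonal is zero, and the entries above it are i.i.d. and centered, with a fixed law having finite fourth moment. Then each of the two largest eigenvalues is $\sqrt{2k}+O(k^{-1/6})$ in probability [10, Theorem 1.2].

(W2) For the Gaussian orthogonal ensemble, each of the two largest eigenvalues is within $k^{-1/7}$ of $\sqrt{2k}$, except with probability $O(k^{-10})$ [7, Theorem 2.2]. Their second moments are $O(k)$, so their mean distance from $\sqrt{2k}$ tends to zero.

**Lemma 7.** *In both models, for an independent uniformly random $S$ and $j=1,2$,*

$$
\sqrt n\,\lambda_j(W_S)+\sqrt{2|S|}\to0\quad\text{in probability}.
$$

**Proof.** We may condition on $S$ and assume $k=|S|\ge n/4$. Since $W$ and $-W$ have the same law, it suffices to treat the two largest eigenvalues $L_1\ge L_2$ of $W_S$. For Model I the claim is (W1).

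For Model II, let $G$ now be an $n\times n$ matrix of independent standard normal entries. Let $r_j$ be the norm of the off-diagonal part of its $j$th column, and take $U_{ij}=G_{ij}/r_j$ for $i\ne j$. Put $Y=(G_S+G_S^{\mathrm T})/2$, and let $\theta_1\ge\theta_2$ be its two largest eigenvalues. These satisfy (W2).

We have $\mathbb E[G\mid U]=\kappa U$, where $\kappa=\mathbb Er_1=\sqrt n+O(n^{-1/2})$. By convexity, $\kappa L_1\le\mathbb E[\theta_1\mid U]$. Since $L_1\ge0$, it follows that

$$
\mathbb E\big(\sqrt n\,L_1-\sqrt{2k}\big)_+\to0.\tag{4}
$$

For a lower bound, let $v$ be a unit eigenvector of $Y$ with eigenvalue $\theta\in\{\theta_1,\theta_2\}$. Put $w=G_S^{\mathrm T}v$ and $T=(G^{\mathrm T}G)_S-nI$. Then $v^{\mathrm T}w=\theta$ and

$$
\sqrt n\,v^{\mathrm T}W_Sv=\sum_{j\in S}(v_jw_j-G_{jj}v_j^2)\,\frac{\sqrt n}{r_j}.
$$

Since $r_j^2=n+T_{jj}-G_{jj}^2$ is chi-square with $n-1$ degrees of freedom, Taylor expansion gives

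$$
\sqrt n/r_j=1-T_{jj}/(2n)+\zeta_j,\qquad\|\zeta_j\|_{L^4}=O(1/n).
$$

Therefore

$$
\sqrt n\,v^{\mathrm T}W_Sv=\theta-\sum_jY_{jj}v_j^2-\frac1{2n}\sum_jT_{jj}v_jw_j+\Delta,\tag{5}
$$

where

$$
|\Delta|\le|w|\max_j|\zeta_j|+\max_j\big|G_{jj}(\sqrt n/r_j-1)\big|.
$$

The $L^4$ norm of a maximum of $n$ variables is at most $n^{1/4}$ times their largest $L^4$ norm. Also $\mathbb E|w|^2=O(n)$. Thus $\mathbb E|\Delta|=O(n^{-1/4})$.

The law of $G$ is invariant under conjugation by an orthogonal transformation of the coordinates in $S$. Under this conjugation $Y$, $T$, $v$ and $w$ transform together. Averaging with the fourth moment formula for a uniform unit vector gives

$$
\mathbb E\sum_jY_{jj}v_j^2=\frac{\mathbb E(\operatorname{tr}Y+2\theta)}{k+2}=O(n^{-1/2}),
$$

$$
\mathbb E\sum_jT_{jj}v_jw_j=\frac{\mathbb E(\theta\operatorname{tr}T+2v^{\mathrm T}Tw)}{k+2}=O(n^{1/2}).
$$

Here we used that $\operatorname{tr}T$ and $\|T\|$ have $L^2$ norm $O(n)$. So (5) has mean $\sqrt{2k}+o(1)$.

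Apply this to both eigenvectors. Ky Fan's maximum principle yields

$$
\sqrt n\,\mathbb E(L_1+L_2)\ge2\sqrt{2k}-o(1).
$$

Together with (4) and $L_2\le L_1$, this shows that $\mathbb E|\sqrt n\,L_j-\sqrt{2k}|\to0$ for $j=1,2$. □

**Theorem 4.** *In both models, uniformly in $\beta>0$,*

$$
q_n(\beta)=\Phi\big(2\sqrt n\,(1-1/\beta)\big)+o(1),
$$

*where $\Phi$ is the standard normal distribution function. Moreover, an algorithm with expected polynomial running time decides whether the origin is a local minimum, with error probability tending to zero uniformly in $\beta$.*

**Proof.** Put $Z_j=-2\sqrt n\,(\lambda_j(W_S)+1)$. By Lemma 7 and the central limit theorem for $|S|$, both $Z_1$ and $Z_2$ converge in law to a standard normal variable. Their distribution functions converge uniformly, since $\Phi$ is continuous.

We have $\operatorname{ind}D_S\ge j$ exactly when $Z_j>2\sqrt n\,(1/\beta-1)$. So for both $j=1$ and $j=2$, the probability of this event is $\Phi(2\sqrt n(1-1/\beta))+o(1)$. In particular $\Pr(\operatorname{ind}D_S=1)\to0$. Apply Theorem 1 for each $D$, average over $D$, and use sign invariance. This gives the formula.

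For the algorithm, draw $s$ and put $\Sigma=\operatorname{diag}(s)$. The matrix $\Sigma D\Sigma$ has the same law as $D$ and is independent of $s$. Its problem on $O_s$ is equivalent to the given one. Apply Theorem 2 to $\Sigma D\Sigma/\|D\|$ with $\varepsilon=n^{-2}$ and $\gamma=1/n$. It remains to show that

$$
\Pr\big(-\|D\|/n^2<\lambda_1(D_S)<0\big)\to0.
$$

For $\beta<1/2$, even $\Pr(\lambda_1(D_S)<0)$ tends to zero uniformly. For $\beta\ge1/2$, note that $\mathbb E\|W\|^2\le n$, so $\|W\|\le n$ with probability tending to one. The event then confines $Z_1$ to a fixed interval of length $O(n^{-1/2})$, and this has probability $o(1)$. □

For entries uniform on $[-1,1]$, Theorem 4 gives $q_n\to1$, as Murty and Kabadi suspected. For columns on the unit sphere it gives $q_n\to1/2$. In that model the origin is asymptotically as likely to be a local minimum as not, and a descent method nevertheless tells the two cases apart.

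## 6. What remains hard?

Our algorithms prove that the origin is not a local minimum by exhibiting a descent direction. When they find none, they give no certificate. The results of [3] suggest that this asymmetry is unavoidable in polynomial time, already for Gaussian entries with $1/\sqrt2<\beta<1$.

Theorem 3 has two further limitations. It is not a polynomial bound when $\varepsilon$ tends to zero polynomially, and it promises nothing when $-\varepsilon\|D\|\le\mu(s)<0$. The exponent $\sqrt n$ comes from the edge boundaries of two monotone families of principal submatrices in Lemma 5. The dependence on $1/\varepsilon$ in the cost of a trial comes from the descent procedure.

We leave open whether both limitations can be removed. Is there an algorithm that, for every integer symmetric matrix, decides Problem 1 on 99 percent of the orthants in polynomial time?

## References

[1] I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension," *Journal of the ACM* 32 (1985) 871–895.

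[2] A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Mathematical Programming* 195 (2022) 783–792.

[3] A.S. Bandeira, D. Kunisky and A.S. Wein, "Average-case integrality gap for non-negative principal component analysis," arXiv:2012.02243 (2020).

[4] S. Basu, R. Pollack and M.-F. Roy, "On the Betti numbers of sign conditions," *Proceedings of the American Mathematical Society* 133 (2005) 965–974.

[5] B. Bollobás and A.J. Radcliffe, "Defect Sauer results," *Journal of Combinatorial Theory, Series A* 72 (1995) 189–208.

[6] X. Chen and B. Pittel, "On sparsity of the solution to a random quadratic optimization problem," arXiv:1802.09446 (2018).

[7] L. Erdős, H.-T. Yau and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Advances in Mathematics* 229 (2012) 1435–1515.

[8] A. Hatcher, *Algebraic Topology* (Cambridge University Press, Cambridge, 2002).

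[9] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences* 63 (2001) 512–530.

[10] J.O. Lee and J. Yin, "A necessary and sufficient condition for edge universality of Wigner matrices," *Duke Mathematical Journal* 163 (2014) 117–173.

[11] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498–516.

[12] A. Montanari and E. Richard, "Non-negative principal component analysis: Message passing algorithms and sharp asymptotics," *IEEE Transactions on Information Theory* 62 (2016) 1458–1484.

[13] T.S. Motzkin and E.G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics* 17 (1965) 533–540.

[14] K.G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," *Linear Algebra and its Applications* 5 (1972) 65–108.

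[15] K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming* 39 (1987) 117–129.

[16] R. Nenadov and L. Verlinde, "Positive semidefiniteness of random submatrices," arXiv:2611.25662 (2026).

[17] R. Seidel, "Small-dimensional linear programming and convex hulls made easy," *Discrete & Computational Geometry* 6 (1991) 423–434.

[18] M.J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems," *Mathematical Programming* 35 (1986) 173–192.

[19] H.E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society* 133 (1968) 167–178.
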